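# ONE RELIABLE NEURON SUFFICES: THE POWER OF FAULTY AND ASYNCHRONOUS NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite recurrent networks of analog neurons that forget their values at random. Siegelmann showed that in polynomial time such networks recognize BPP, Pref-BPP/log or P/poly, according to the type of their weights and probabilities. Her constructions keep the whole computation inside a reliable subnetwork.

We prove that the reliable part can be reduced to a *single neuron*. Every other neuron may forget with an arbitrary fixed probability smaller than 1. This is optimal, since without a reliable neuron only trivial languages are recognized. The result holds both with a global clock and when one randomly chosen neuron updates at each step. It also determines, for rational and real weights, the power of totally asynchronous networks with reliable neurons or with independent forgetting, which Siegelmann left open.

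## 1 Introduction

A finite network of analog neurons can simulate a Turing machine, because one activation value can hold an unbounded stack [SS95]. For the same reason such a network is fragile. A neuron that is reset to zero loses the whole stack. A fixed number of copies does not help, since sooner or later all the copies are reset together.

The theory of faulty analog networks in [Sie, Sie99] therefore assumes that some neurons never fail, and its simulations run a universal network on these neurons. We ask how much of this assumption is needed.

Suppose that only one neuron is reliable. In a computation of length $T$, with high probability all the other neurons are simultaneously zero at least once in every $O(\log T)$ steps. Three difficulties follow. First, the whole tape must be kept in one number, while the usual encoding gives only one stack per number. Second, this number must be changed by neurons that can fail in the middle of the change. Third, without a clock, the reliable neuron may apply the same change any number of times. We overcome all three with polynomial slowdown.

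### 1.1 Main Results

Our networks have $N$ neurons with the update rule

$$x_i^+=\sigma\Big(\sum_{j=1}^N a_{ij}x_j+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)). \tag{1}$$

A neuron *forgets* when it takes the value 0 instead of (1). In [Sie] a network is called catastrophic if all its neurons may forget. We call it *almost catastrophic* if all but one may forget. We prove the following.

1. Almost catastrophic networks, synchronous or totally asynchronous, have exactly the power shown in Table 1.

| Weights | Probabilities | Unbounded time | Polynomial time |
|---|---|---|---|
| $\mathbb Q$ | $\mathbb Q$ | recursive | BPP |
| $\mathbb Q$ | $\mathbb R$ | all languages | Pref-BPP/log |
| $\mathbb R$ | any | all languages | P/poly |

*Table 1: The power of networks with one reliable neuron.*

2. In the first and third rows, one network serves for all choices of the probabilities. For P and P/poly, the network never gives a wrong answer, under any schedule and any pattern of forgetting.
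3. Totally asynchronous networks of reliable neurons also obey Table 1. Real update rates alone supply the logarithmic advice.
4. The one reliable neuron cannot be removed.

The table in [Sie] also has a row for integer weights. That row concerns binary neurons, where one reliable neuron is one reliable bit, and we do not treat it.

### 1.2 Previous Work: Faults and Asynchrony

The closest results are Theorems 7 and 12 of [Sie]; see also [Sie99] and the refinement in [CS23]. They give the classes of Table 1 with a reliable subnetwork. In the asynchronous case they also use Markovian or sequential schedules, which prescribe the order of the updates. Independent schedules are listed as open in Section 9 of [Sie]. Our upper bounds, the recovery of advice from a biased coin, and item 4 follow the arguments of that paper. The new part is the simulation.

Asynchronous simulation of synchronous discrete networks is well understood [Orp97, Neh04, G+26]. To our knowledge, Turing universality of reliable analog networks under random single-neuron updates is due to Siegelmann and coauthors [S+26], and we claim no priority for it. Fault tolerance by redundancy [vN56, Z+22] uses networks that grow with the computation. Continuous noise reduces a fixed network to regular languages or less [MO98, MS99]. Here, as in [Sie], a neuron that does not fail computes exactly. Šíma [Sim20] shows that one analog neuron assisted by reliable *binary* neurons cannot recognize $\{0^n1^n\}$ under his input protocol. Our assisting neurons are analog but unreliable.

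We borrow the Cantor encoding of stacks from [SS95], logarithmic-space arithmetic from [CDL01, HAB02], and the unbiasing of a coin from [vN51]. Restartable steps acting on stable storage are the idea behind fail-stop processors [ScS83]. Computation through a small safe memory also appears in bottleneck machines [CF91].

### 1.3 Paper Organization

Section 2 defines the model. Section 3 states the simulation theorem and derives Table 1 from it. Section 4 stores a Turing tape in one real register, and Section 5 divides the computation into short independent steps. Sections 6 and 7 construct the asynchronous and the synchronous network. The two longest proofs are in Section 8. Section 9 treats streamed input and lists open problems.

## 2 Almost Catastrophic Networks: Definitions

**Definition 2.1** Let each neuron $i$ have a forgetting probability $\delta_i<1$.

- In the *synchronous* mode, every neuron is selected at every step.
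- In the *(totally) asynchronous* mode, one neuron is selected at each step, neuron $i$ with probability $p_i>0$. The others keep their values.

A selected neuron forgets with probability $\delta_i$, and otherwise makes the *correct update* (1). All choices are independent. The network is *almost catastrophic* if $\delta_1=0$ and $\delta_i>0$ for all $i>1$. We write $x=x_1$ and call the other neurons *auxiliary*.

For a finite or infinite binary string $u$, put

$$\langle u\rangle=\sum_j(2u_j+1)4^{-j}\in[0,1].$$

Of the two input conventions described in [Sie], we use the one that needs no clock. An input $\omega$ of length $n$ is given by the initial state $x=\langle 1^{n+2}0\omega\rangle$, with all auxiliary neurons at 0. Proposition 9.1 shows that the input may instead be supplied letter by letter.

There are two output neurons, *yes* and *no*, which must take only the values 0 and 1. They need not be reliable. The first of them to equal 1 gives the answer (*yes* in a tie).

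**Definition 2.2** A network *recognizes* $L$ if on every input it gives the correct answer with probability at least $2/3$. It does so *in time* $T$ if this holds counting only answers given within $T(n)$ steps.

A language is in Pref-BPP/log if some probabilistic polynomial-time machine decides it with error at most $1/3$ when given the first $O(\log n)$ bits of one fixed infinite sequence. As in the simulations of [Sie], the error bound is required only for the true advice.

## 3 Computational Power of Almost Catastrophic Networks

**Theorem 1** *In each of the two modes, the languages recognized by almost catastrophic networks are exactly those of Table 1. In the first and third rows, the weights can be chosen independently of the probabilities.*

The lower bounds come from the next theorem, whose proof we postpone to Section 8.

**Theorem 2** *Let $M$ be a Turing machine that may toss a coin and may query bits of an infinite sequence $\alpha$, with indices written in unary. Suppose that $M$ always halts within $T=T(n)\ge n+2$ steps. For each mode there is a network, with rational weights if $M$ makes no queries, such that:*

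*(a) Under any schedule and any forgetting by auxiliary neurons, the outputs are binary, and any answer is the answer of some computation of $M$.*

*(b) For every almost catastrophic choice of probabilities there is a $\pi\in(0,1)$ with the following property. On every input the network answers in expected time $T^{O(1)}$, and its answer is distributed as that of $M$ with a coin of bias $\pi$.*

*(c) Every $\pi\in(0,1)$ is obtained by adjusting at most two of the $\delta_i$. In the asynchronous mode one may instead adjust two of the $p_i$.*

*A second network satisfies (a) and (b) with $\pi=1/2$ for all choices of probabilities. In the asynchronous mode, auxiliary neurons with $\delta_i=0$ are also allowed.*

The exponent in (b) depends on the network and on the probabilities.

*Proof of Theorem 1.*

- **Upper bounds.** The schedule and the faults of $T$ steps are generated by $O(T)$ independent coins whose biases form a fixed finite set. Truncating the biases to $\log T+O(1)$ bits changes the probability of any event by at most $1/100$. These bits are computable when the biases are rational. Otherwise, interleaved, they form the advice.

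  With rational weights, activations have $O(T+n)$ bits and can be computed exactly. This gives BPP and Pref-BPP/log. With real weights, (1) is Lipschitz, so a computation with $O(T)$ bits of precision determines the binary outputs. The truncated weights are polynomial advice, and the coins are eliminated as in [Adl78]. This gives P/poly.

  If all data are rational and time is unbounded, compute the probabilities of the two answers up to time $t=1,2,\dots$ until one exceeds $1/2$. Hence the language is recursive.

- **Lower bounds.** Reduce the error of the given machine below $1/20$. By Markov's inequality, an expected time bound becomes a time bound at the cost of a constant factor and a further error of $1/20$.

  The first row follows from the second network of Theorem 2. For the third row, take a deterministic $M$, and let $\alpha$ list the circuits for $L$, or the characteristic sequence of $L$.

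  For the second row, let $\alpha$ be the advice sequence and use (c) to obtain $\pi=\langle0\alpha\rangle$. Infinite strings that first differ at position $j$ have codes more than $4^{-j}$ apart. By Chebyshev's inequality, $O(16^m)$ tosses therefore reveal $\alpha_1\dots\alpha_m$ with error at most $1/20$, and no queries are needed. For $m=O(\log n)$ this takes polynomial time. With $m=2^{n+1}$ and the characteristic sequence, it decides any language. ∎

The same proof, with all $\delta_i=0$ and with the $p_i$ adjusted in (c), gives:

**Corollary 3.1** *Totally asynchronous networks of reliable neurons have exactly the power of Table 1.*

### 3.1 Catastrophic Networks

The following form of Lemma 4.2 of [Sie] shows that one reliable neuron is necessary.

**Proposition 3.2** *If all $\delta_i>0$, then in either mode a recognized language is finite or cofinite.*

*Proof.* In any $N$ consecutive steps, with a fixed positive probability, the faults reset the whole network. Choose $t$ so that this happens by time $t$ with probability above $2/3$. Run two long inputs with the same schedule and faults. Both initial values of $x$ are close to 1, so by the Lipschitz property the binary outputs agree up to time $t$. After a total reset the two runs coincide. Thus the answers differ with probability below $1/3$, which is impossible if exactly one of the inputs is in $L$. ∎

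## 4 Computing with One Register

**Definition 4.1** A *register machine* has a finite control, two binary stacks serving as a work tape, and one real register $w\in[-1,1]$. It receives a fresh coin bit at every step. Its register operations are

$$\mathrm{push}_{b,j}:\ w\leftarrow\frac{w+j}{b},\qquad \mathrm{pop}_{b,j}:\ w\leftarrow bw-j\qquad(b\in\{4,5\},\ j\in\{0,\dots,b-1\}),$$

and, if advice is used, $w\leftarrow\langle\alpha\rangle-w$. It also has a *test*, which returns 0 if $w\le1/2$ and 1 if $w\ge7/12$, and which may be applied only in these cases.

These operations act on the leading digits of $w$. Nevertheless, two coprime bases allow us to write at any depth without reading the digits above it.

**Lemma 4.2** *Let $m\ge1$ be given in binary, let $d\in\{1,3\}$, and suppose $0\le w\le 1-d4^{-m}$. A register machine can replace $w$ by $w+d4^{-m}$ in time $m^{O(1)}$ and work space $O(\log m)$, up to additive constants.*

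*Proof.* Let $K=d\cdot5^{-m}\bmod 4^m$ and $K'=(5^mK-d)/4^m$. These are integers with $0<K<4^m$ and $0\le K'<5^m$. Perform four phases.

1. Apply $\mathrm{push}_{5,0}$ $m$ times. The register holds $w/5^m$.
2. Apply $\mathrm{pop}_{4,0}$ $m$ times. The register holds $4^mw/5^m$.
3. Push the $m$ base-4 digits of $K$, least significant first. The register holds
$$\frac{w}{5^m}+\frac{K}{4^m}=\frac{(w+d4^{-m})+K'}{5^m}.$$
4. Pop the $m$ base-5 digits of $K'$, most significant first. The register holds $w+d4^{-m}$.

Pushes preserve $[0,1]$, and the values in phase 2 lie in $[0,w]$. Phase 4, read backwards, is a sequence of pushes applied to $w+d4^{-m}\in[0,1]$. So the register stays in $[0,1]$.

It remains to produce the digits. The product of a list of binary integers, and the integer quotient of two binary integers, are computable in logarithmic space [CDL01, HAB02]. The integer $J=(4^{2m+1}+1)/5$ is an inverse of 5 modulo $4^m$, so $K=dJ^m\bmod4^m$. Each digit of $K$ or $K'$ is thus obtained from $1^m$ and its position by a fixed number of logarithmic-space functions. Such functions are closed under composition, and the head on the input $1^m$ is simulated by a counter. ∎

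The advice is an infinite string and cannot be stored beside the tape. We superimpose it on the tape and then cancel it.

**Lemma 4.3** *Given $i$ in binary and any $w\in[0,1]$, a register machine can find $\alpha_i$ and restore $w$, using $O(i)$ register operations and a counter up to $i$.*

*Proof.* Put $a_j=\langle\alpha_{j+1}\alpha_{j+2}\cdots\rangle\in[1/3,1]$. Consider the following procedure. Apply $\mathrm{push}_{4,0}$ $i$ times, and apply $w\leftarrow a_0-w$. Then, $i$ times, test and apply $\mathrm{pop}_{4,2b+1}$, where $b$ is the outcome of the test.

Suppose that it starts from $w\in[-1,1]$ with $a_i-w\in[-2/3,1]$. The numbers $w_j=a_j-4^{j-i}w$ satisfy

$$w_j=(2\alpha_{j+1}+1+w_{j+1})/4 .$$

By downward induction, for $j<i$ the number $w_j$ lies in $[1/12,1/2]$ if $\alpha_{j+1}=0$, and in $[7/12,1]$ otherwise. Hence the procedure passes through $w_0,\dots,w_i$, reads $\alpha_1,\dots,\alpha_i$, and leaves $a_i-w$.

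For $w\in[0,1]$, the hypothesis holds both for $w$ and for $a_i-w$. Running the procedure twice therefore restores $w$. ∎

**Lemma 4.4** *The machine $M$ of Theorem 2 is simulated by a register machine, started with $w=\langle1^n0\omega\rangle$, in time $T^{O(1)}$ and work space $O(\log T)$.*

*Proof.* Keep a queue $u$ as $w=\langle u\rangle$, and keep $|u|$ in binary. A test and a pop remove the first bit. Lemma 4.2 with $m=|u|+1$ appends a bit. At the start, remove $1^n0$ while counting $n$.

We may assume that $M$ has one tape. The queue holds this tape in a block code, with the head position marked. One step of $M$ is one pass around the queue, with a bounded window held in the finite control. For a query, count its index during a pass and apply Lemma 4.3. ∎

## 5 Affine Programs

We now pack the entire register machine into one number, in such a way that the next number can be computed in $O(\log T)$ operations.

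**Definition 5.1** An *affine program* is a finite directed graph without self-loops. Its vertices are *instructions*, each carrying an affine map $A:\mathbb R^k\to\mathbb R^k$, where $k\ge3$. Executing an instruction replaces the current vector $r$ by $Ar$. The instruction then *passes* if $r_k\ge1$ and *blocks* if $r_k\le0$.

A *run on $z$* starts with $r=(z,0,\dots,0)$ at the first instruction and follows edges as long as instructions pass. The first instruction has no predecessor and has the map $r\mapsto(r_1,0,\dots,0,1)$. Three instructions, LAST, YES and NO, have no successor. If LAST passes, $r_1$ is the *result* of the run.

Our programs branch only into pairs of *twins*. Twins have one predecessor, which they share. By inserting an idle instruction, we ensure that they have no common successor.

To test an affine quantity $\psi$ known to lie outside $(0,1)$, one twin sets $r_k\leftarrow\psi$ and the other sets $r_k\leftarrow1-\psi$. Exactly one of them passes. All other instructions set $r_k\leftarrow1$. There is one further pair, the *coin pair*, in which both twins pass.

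Describe the state and stacks of the register machine by a self-delimiting binary string $C$ of length $O(\log T)$, and put

$$u(C,w)=\langle C\rangle+4^{-|C|}\,\frac{w+1}{2}\in[0,1].$$

The *legal values* are the initial value $7+\langle1^n0\omega\rangle$ and the values reachable from it by the following *transitions*.

- The initial value $7+w$ goes to $1+u(C_0,w)$, where $C_0$ is the starting description.
- A value $v\in[1,2]$ goes to $v+2$ (coin bit 0) or to $v+4$ (coin bit 1).
- A value $3+2b+u(C,w)$, with $C$ not halting, goes to $1+u(C',w')$. Here $(C',w')$ results from one step with coin bit $b$.

Legal values lie in $[1,2]\cup[3,4]\cup[5,6]\cup[7,8]$. Every transition $v\to v'$ changes the interval, so

$$|v'-v|\ge1. \tag{2}$$

**Lemma 5.2** *There are an affine program and an integer $B\ge8$, independent of the input, such that the following hold for all runs on $\pm v$ with $v$ legal.*

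1. *Entries are at most $B$ in absolute value, every instruction passes or blocks, and the run has length $O(\log T)$.*
2. *The possible results are exactly the $v'$ with $v\to v'$, and LAST leaves $r_2=-v'$. YES or NO is reached exactly when $v\in[3,6]$ encodes a halting description with that answer.*
3. *The coin pair is used only for $v\in[1,2]$. For these values the runs have bounded length, and the outcomes of their tests depend only on the sign of the argument.*

*The coefficients are rational if no advice is used.*

*Proof.* The program finds the sign by testing $z$, and finds the interval by testing $v-2$, $v-4$ and $v-6$. The first kind of transition is an affine map. The second is performed by the coin pair, whose twins add 2 and 4.

For the third kind we use the stack operations of [SS95]. A stack with code $s$ is tested for emptiness by $\psi=4s$, and its top bit is found by $\psi=4s-2$. Pushes and pops are affine. The top-bit test remains valid when any number in $[0,1]$ lies below the string.

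The program pops $C$ from $u(C,w)$. It stores the two stacks in two entries of $r$, remembers the state by its position in the graph, and recovers $w$ from the remainder. If $C$ is halting, it goes to YES or NO. Otherwise it performs one step, using $\psi=12w-6$ for the register test, and pushes $C'$ onto $(w'+1)/2$. With one extra stack for reversing strings, this takes $O(|C|)$ instructions. All entries stay bounded. ∎

## 6 The Truly Asynchronous Network

The reliable neuron holds a legal value up to sign, in the coordinate

$$z=16x-8 .$$

The initial state of Section 2 gives $z=7+\langle1^n0\omega\rangle$. The auxiliary neurons repeatedly try to run the program on $z$. We arrange that a fault or an untimely update can abort an attempt but cannot falsify it.

### 6.1 The Construction

Replace each instruction by an *assignment cell* followed by a *filter cell*. Edges of the program lead from filter cells to assignment cells. A cell $e$ has a *flag* neuron $f_e$ and *data* neurons $D_e=(d_{e,1},\dots,d_{e,k})$. It is *full* if all its data neurons are nonzero.

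Before the first assignment cell we place a start cell $s$. It has only a flag, and it counts as a full filter cell. Let $\ell$ be the filter cell of LAST. The output neurons are the filter flags of YES and NO. There is one more auxiliary neuron, $y$. Along edges the two types of cell alternate, and there is no cycle of length two.

Put $\theta=1/(8k)$. Choose a rational $\eta>0$ so small that

$$24kB^2\eta\le1,\qquad \eta^2\|Ar\|_\infty\le\theta\quad\text{whenever }\|r\|_\infty\le\frac1{2\eta}, \tag{3}$$

for every map $A$ of the program. In particular $\eta B\le\theta$ and $1/(2\eta)\ge8$.

For an assignment cell, let $\eta_e=\eta^2$ and let $A_e$ be the map of its instruction. For a filter cell, let $\eta_e=\eta$ and let $A_e$ be the identity. The cell represents the vector $R_e=(D_e-\frac12)/\eta_e$, where $\frac12$ is subtracted from every entry. We use the following affine functions of the state.

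- $D_e^-$ is the sum of $D_g$ over the predecessors $g$ of $e$, and $R_e^-=(D_e^--\frac12)/\eta_g$. For the first assignment cell we put instead $D_e^-=(\frac12,\dots,\frac12)$ and $R_e^-=(z,0,\dots,0)$.
- $S_e$ is the sum of the $2k$ entries of $D_e^-$ and $D_e$.
- $\varphi_e$ is the sum of the flags of the predecessors of $e$, and $\Phi$ is the sum of all flags.
- $O_e$ is the sum of all auxiliary neurons outside $e$ and its predecessors.
- $\gamma_e=2$ for an assignment cell, and $\gamma_e=3R_{e,k}-1$ for a filter cell.

The update equations, with $e\ne s$, are

$$\begin{aligned}
d_{e,i}^+&=\sigma\big(\tfrac12+\eta_e(A_eR_e^-)_i-\Lambda(1-\varphi_e)-\Lambda(\Phi-\varphi_e)\big),\\
f_e^+&=\sigma\big(\gamma_e+12B(S_e-k)-\Lambda(1-\varphi_e)-\Lambda O_e\big),\\
f_s^+&=\sigma(z-\Lambda O_s),\\
y^+&=\sigma\big((z+R_{\ell,1})/16-\Lambda(1-f_\ell)-\Lambda(\Phi-f_\ell)\big),\\
x^+&=\sigma(1-x+y).
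\end{aligned}\tag{4}$$

Here $\Lambda$ is an integer greater than 16 times the maximum, over $[0,1]^N$, of each argument with its $\Lambda$-terms omitted.

In the linear range of $\sigma$, the last equation is the reflection $z\mapsto16y-z$. If $y=0$, it changes only the sign. If $y=(z_0+v')/16$, it exchanges $z_0$ with the new value $v'$. This is why repeated updates of $x$ do no harm.

### 6.2 Behavior Under Arbitrary Schedules

A flag is *up* when it equals 1, and *rises* when it changes from 0 to 1. A *round* lasts from one rise of $f_s$ to the next. Its *value* is the value of $z$ at its beginning.

**Lemma 6.1** *Under any sequence of single correct updates and resets of auxiliary neurons, the following hold.*

*(a) Flags are binary, data neurons lie in $\{0\}\cup[\frac12-\theta,\frac12+\theta]$, and $y\in\{0\}\cup[\frac1{16},1]$.*

*(b) Correct updates obey these rules.*

- **R1.** *A data neuron of $e$ becomes nonzero if and only if exactly one flag is up, this flag belongs to a predecessor $g$, and, when $e$ is a filter cell, the corresponding data neuron of $g$ is nonzero.*
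- **R2.** *For $e\neq s$, the flag $f_e$ becomes 1 if and only if some predecessor $g$ has its flag up, $g$ and $e$ are full, all auxiliary neurons outside them are zero, and, when $e$ is a filter cell, $R_{e,k}\ge1$.*
- **R3.** *The flag $f_s$ becomes 1 if and only if $z>0$ and all other auxiliary neurons are zero.*
- **R4.** *The neuron $y$ becomes $\max(0,z+R_{\ell,1})/16$ if $f_\ell$ is the only flag up and $d_{\ell,1}\ne0$. Otherwise it becomes 0.*

*(c) Every round has a legal value $v$. When $f_e$ rises in this round, with $e\ne s$, some run on $v$ or $-v$ executes the instruction of $e$ and obtains the vector $R_e$. If $e$ is a filter cell, this instruction passes.*

*(d) Until $f_\ell$ rises in the round, $z=\pm v$. All rises of $f_\ell$ in the round show the same result $v'=R_{\ell,1}$, and $z\in\{\pm v,\pm v'\}$ throughout.*

The proof is in Section 8. We next show that progress is always possible.

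**Lemma 6.2**

1. *From any reachable state, at most $N+2$ correct updates begin a new round without changing $|z|$. They involve only $x$, $f_s$ and neurons that are currently nonzero.*
2. *Suppose that a round with value $v$ has just begun, and that a run on $v$ of length $m$ ends in LAST, YES or NO. Then $O(m)$ correct updates begin a round whose value is the result, or give the answer. They involve only $x$, $y$, $f_s$ and the cells of that run.*

*Proof.* (1) If some flags are up, let $f_g$ be the one that rose last. By R2 and R3, at most one other flag is up, and it belongs to a predecessor of $g$. Update that flag first. It falls, by R3 or because there are no cycles of length two.

Now update $f_g$, which falls if $g\neq s$. If $g=s$, then $y=0$ by R3 and R4. In this case first update $x$, if necessary, to make $z$ negative, so that $f_s$ falls as well.

With all flags down, update the nonzero data neurons and $y$. They become zero. Finally update $x$ if $z<0$, and update $f_s$.

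(2) For each pair of consecutive cells $g,e$ of the run, starting from $s$, update in order the data of $e$, then $f_e$, then $f_g$, then the data of $g$. By R1–R3, the only nonzero cell is then $e$, which is full and has its flag up. After $\ell$, update $y$ and $x$. This gives $z=v'$, and part (1) applies. ∎

## 7 The Synchronous Network

We keep the cells and the constants $\theta,\eta$. We replace $y$ by two neurons $y_1,y_2$, and add a neuron $\xi$. Let $S_e^-$ be the sum of the entries of $D_e^-$. Let $\gamma_e^-$ be 2 for an assignment cell and $3R^-_{e,k}-1$ for a filter cell. Let $U$ be the sum of all auxiliary neurons except $\xi$. With $\Lambda$ chosen as before, set

$$\begin{aligned}
d_{e,i}^+&=\sigma\big(\tfrac12+\eta_e(A_eR_e^-)_i-\Lambda(1-\varphi_e)\big),\\
f_e^+&=\sigma\big(\gamma_e^-+12B(S_e^--k/2)-\Lambda(1-\varphi_e)\big),\\
y_1^+&=\sigma\big((R_{\ell,1}-z)/16-\Lambda(1-f_\ell)\big),\\
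y_2^+&=\sigma\big((R_{\ell,2}+z)/16-\Lambda(1-f_\ell)\big),\\
f_s^+&=\sigma(1-\Lambda U),\qquad \xi^+=\sigma(1),\qquad x^+=\sigma(x+y_1-y_2).
\end{aligned}\tag{5}$$

The filter flags of the coin twins for bits 0 and 1 receive the extra terms $-\Lambda\xi$ and $-\Lambda(1-\xi)$, respectively. Thus the forgetting of $\xi$ selects the coin bit. Rounds are defined as before.

**Lemma 7.1** *Under any forgetting by auxiliary neurons, flags are binary and every round has a legal value $v$. A filter flag other than $f_s$ is up only if its instruction passes in the run on $v$ selected by $\xi$. Within $O(\log T)$ steps of the beginning of the round, $U=0$. At that time $z$ is the result of this run if there is a result and no neuron needed for it has forgotten. Otherwise $z=v$.*

*Proof.* We argue by induction on time, maintaining that every nonzero auxiliary neuron is at least $1/16$. Then $f_s$ rises only after a step with $U=0$. So at the beginning of a round, $f_s$ is the only nonzero auxiliary neuron apart from $\xi$.

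We claim that $j$ steps later, until $U=0$, only the $j$-th cell of the run and its twin, if any, can be nonzero cells. We also claim that in a cell whose flag is up, every data neuron is either zero or represents the correct entry.

If $e$ has no predecessor with its flag up, all its neurons become zero. Otherwise let $g$ be that predecessor. Twins have no common successor, so $\varphi_e=1$, and $D_e^-=D_g$ when $g\ne s$. In an assignment cell, (3) places the new data within $\theta$ of $\frac12$. A filter cell copies correct entries, and sends a zero neuron to $\sigma(\frac12-\frac1{2\eta})=0$.

If $g$ is not full, then $S_e^--k/2\le-1/4$ and $\gamma_e^-\le3B$, so $f_e$ becomes 0. If $g$ is full, the new data are correct unless they forget, and $|12B(S_e^--k/2)|\le1$. Then the correct update of $f_e$ gives 1 if $\gamma_e^-\ge2$ and 0 if $\gamma_e^-\le-1$, except that $\xi$ suppresses one filter flag of the coin pair. In every pair of twins, at most one filter flag rises. This proves the claims.

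If $f_\ell$ is up, then at the next step $y_1$ is either 0 or $(v'-v)/16$, and $y_2$ is either 0 or $(v-v')/16$. Indeed, a zero data neuron represents $-1/(2\eta)\le-8$ and gives 0. At most one of $y_1,y_2$ is positive, and by (2) it is then at least $1/16$. One step later $U=0$, and $z$ is $v'$ or $v$ accordingly. ∎

## 8 Proofs

### 8.1 The Proof of Lemma 6.1

We use induction on time. Before the first round, all auxiliary neurons stay zero and $z$ only changes sign. A reset preserves every assertion, so assume the lemma up to the present and consider a correct update. By (a), every nonzero auxiliary neuron is at least $1/16$. Hence, once we know that $\varphi_e\le1$, any nonzero $\Lambda$-term in (4) forces the value 0.

**Step 1: The state while a flag is up.** Suppose that $f_g$ is up and last rose at time $t_0$. By R3, this time lies in the present round. By R2 and R3, the nonzero auxiliary neurons at time $t_0$ lay in $g$ and, if $g\ne s$, in one predecessor $h$ of $g$.

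Since $t_0$, rules R1–R4 have allowed nonzero values to be written only to $f_g$, to neurons of successors of $g$, and, if $g=\ell$, to $y$. This has three consequences.

(i) Each data neuron of $g$ has either kept its value since $t_0$ or become zero and stayed zero.

(ii) A successor $e$ of $g$ differs from $h$. So each nonzero data neuron of $e$ was written after $t_0$.

(iii) Any other predecessor of $e$ has the same type as $g$. So it is neither $h$ nor a successor of $g$, and it has been entirely zero since $t_0$.

By (iii), $\varphi_e\in\{0,1\}$ for every $e$. If $\varphi_e=0$, an updated neuron of $e$ becomes 0, as R1 and R2 require. For Steps 2 and 3, assume $\varphi_e=1$ and let $g$ be the predecessor whose flag is up.

**Step 2: Data neurons.** If another flag is up, the update gives 0. Otherwise the $\Lambda$-terms vanish.

For an assignment cell, (iii) gives $\|R_e^-\|_\infty\le1/(2\eta)$; for the first cell this follows from $|z|\le8$. By (3), the new value is within $\theta$ of $\frac12$.

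For a filter cell, by (i) and (c), the source neuron is either zero or represents an entry of a run, which is bounded by $B$. In the first case the new value is $\sigma(\frac12-\frac1{2\eta})=0$. In the second case it represents the same entry and is within $\eta B\le\theta$ of $\frac12$. This proves R1 and preserves (a).

**Step 3: Flags.** If some auxiliary neuron outside $g$ and $e$ is nonzero, then by (iii) it occurs in $O_e$, and $f_e$ becomes 0. Assume that there is none.

Suppose that $g$ or $e$ is not full. Then

$$S_e-k\le-\tfrac12+2k\theta=-\tfrac14 .$$

Also $\gamma_e\le3B$, because in a filter cell, by (ii) and Step 2, $R_{e,k}$ is either negative or an entry of a run. So $f_e$ becomes 0.

Suppose that both are full. If $g\ne s$, then by (i) the data of $g$ have not changed since $t_0$. By (ii) and (iii), $R_e=A_eR_g$. If $g=s$, then $y=0$ and $z=\pm v$ since $t_0$. Only one data neuron of $e$ reads $z$, so $R_e=(\pm v,0,\dots,0,1)$.

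In both cases $R_e$ is the vector of a run on $v$ or $-v$. Hence

$$|12B(S_e-k)|\le12B\cdot2k\eta B\le1.$$

Now $\gamma_e\ge2$ for an assignment cell or a passing filter cell, and $\gamma_e\le-1$ for a blocking filter cell. So $f_e$ becomes exactly 1 or exactly 0, respectively. This proves R2 and the assertion about rises in (c). Rule R3 follows from $|z|\ge1$.

**Step 4: The reliable neuron.** Until $f_\ell$ rises in the round, $y=0$ and $z=\pm v$.

When $f_\ell$ first rises, only $\ell$ and its assignment cell $\ell'$ are nonzero. The only successor of $\ell'$ is $\ell$, and $\ell$ has none. By R2, no flag other than $f_\ell$ can rise again in this round. Any later rise of $f_\ell$ therefore copies the vector that $\ell'$ held at the first one. So the result $v'$ is unique, and it is legal by Lemma 5.2.

Let $V=\{\pm v,\pm v'\}$. We maintain that both $z$ and $16y-z$ lie in $V$. An update of $x$ exchanges these two numbers, with no saturation since $V\subseteq[-8,8]$. Setting $y$ to 0 preserves the property because $V=-V$.

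Consider an update of $y$. It gives 0 unless $f_\ell$ is the only flag up. In that case, by (i), $R_{\ell,1}$ equals either $-1/(2\eta)\le-8$ or $v'$. The first gives $y=0$. The second gives $y=\max(0,z+v')/16\le1$, which proves R4.

If the new $y$ is positive, then $16y-z=v'\in V$. Moreover $z+v'$ is one of $v'+v$, $2v'$ and $v'-v$, so $y\ge1/16$ by (2). This proves (d) and completes (a). Finally, the next round has value $v$ or $v'$, which is legal. ∎

### 8.2 The Proof of Theorem 2

Apply Lemmas 4.4 and 5.2 to $M$, and build network (4) or (5).

**Step 1: Answers.** By Lemmas 6.1 and 7.1, the values of successive rounds, with consecutive repetitions removed, form a sequence of transitions. They therefore describe a computation of the register machine. An output flag rises only if this computation has halted with the corresponding answer. This proves (a).

**Step 2: The coin.** Consider a round with value $v\in[1,2]$. Let $\beta_b$ be the probability that the next round has value $v+2+2b$. Aborted attempts may bias the coin, so we must show that $\beta_b$ does not depend on $v$.

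In the synchronous mode, $\beta_0=\delta_\xi\kappa_0$ and $\beta_1=(1-\delta_\xi)\kappa_1$. Here $\kappa_b>0$ is the probability that no neuron needed for the run through coin twin $b$ forgets at the step when it is written. By Lemma 5.2(3), these neurons and steps do not depend on $v$.

In the asynchronous mode, a round begins with $z=v$, $f_s=1$, and all other auxiliary neurons zero. Run two rounds with values $v,\bar v\in[1,2]$ under the same schedule and faults. By induction on time, three properties hold:

- The same auxiliary neurons are nonzero in both copies.
- The runs associated with the cells in Section 8.1 have the same paths, and arguments of the same sign.
- The numbers $z$ and $16y-z$ correspond under $\pm v\leftrightarrow\pm\bar v$ and $\pm v'\leftrightarrow\pm\bar v'$.

Indeed, R1–R3 refer only to which neurons are nonzero, to the sign of $z$, and to outcomes of tests. These outcomes agree by Lemma 5.2(3). In R4, since $v'>v$, the number $z+v'$ is positive unless $z=-v'$. An update of $x$ exchanges $z$ and $16y-z$ in both copies. Thus the two rounds end together, with the same outcome. By Lemma 6.2, $\beta_0,\beta_1>0$.

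In both modes, the strong Markov property at the beginnings of rounds now shows that the coin bits are independent, with common bias

$$\pi=\frac{\beta_1}{\beta_0+\beta_1}\in(0,1).$$

**Step 3: Time.** In the asynchronous mode put $\rho=\min_ip_i(1-\delta_i)$. By Lemma 6.2, from every reachable state some sequence of at most $c\log T$ correct updates begins a round with a new value or gives the answer, where $c$ is a constant. In the synchronous mode put $\rho=\prod_i(1-\delta_i)$. By Lemma 7.1, $c\log T$ steps without faults achieve the same.

In either mode, this event has probability at least $\rho^{c\log T}=T^{-O(1)}$, whatever the past. So each transition, and the final answer, takes conditional expected time $T^{O(1)}$. There are $T^{O(1)}$ transitions. Together with Step 2, this proves (b).

**Step 4: Choosing the bias.** In the synchronous mode, $\kappa_0$ and $\kappa_1$ do not depend on $\delta_\xi$. So $\pi$ ranges over $(0,1)$ as $\delta_\xi$ does.

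Consider the asynchronous mode. By Lemma 6.2(1), the length of a round has a geometric tail, uniformly while $\rho$ is bounded below. The probability of a given outcome within $t$ steps is a polynomial in the $p_i$ and $\delta_i$. Hence $\pi$ is continuous in these parameters where $\rho>0$.

Let $f^b$ be the flag of the assignment cell of coin twin $b$, and let $\rho_b$ be its probability of a correct update. Let $\rho_1$ tend to 0 while the corresponding probabilities of all other neurons stay bounded below. By Lemma 6.2(2), $\beta_0$ stays bounded below.

As long as $f^1=0$, the sequence of Lemma 6.2(1) avoids $f^1$. So the expected time until the round ends or $f^1$ rises is bounded. Coin bit 1 requires a rise of $f^1$, and hence $\beta_1=O(\rho_1)$. Thus $\pi\to0$. Symmetrically, $\pi\to1$ when $\rho_0\to0$.

We can pass continuously between these two limits by varying only the forgetting probabilities of $f^0$ and $f^1$. We can also do so by varying only their selection probabilities, with a fixed sum. The intermediate value theorem gives (c).

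**Step 5: A fair coin.** For the second network, let the register machine produce each toss of $M$ by drawing pairs of coin bits until the two differ, and keeping the first bit of that pair [vN51]. The resulting bits are independent and fair for every $\pi\in(0,1)$. The work space is unchanged, and the expected number of transitions is still $T^{O(1)}$. The conditional bound of Step 3 therefore gives expected time $T^{O(1)}$. ∎

## 9 Addendum and Open Problems

For a deterministic $M$, only Steps 1 and 3 of Section 8.2 are needed, and neither uses independence. The asynchronous networks for P and P/poly thus work even when the schedule and the faults depend arbitrarily on the state and the history. They never answer wrongly. They answer in expected polynomial time if every neuron, at every step, has conditional probability at least a fixed $\rho>0$ of a correct update.

The input also need not be loaded into the reliable neuron in advance. Suppose that three binary lines show the $j$-th letter, whether $j\le n$, and the parity of $j$. The index starts at 1. It advances whenever a designated auxiliary neuron $\mathrm{ack}_{j\bmod2}$ equals 1.

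**Proposition 9.1** *Theorem 1 also holds for networks that start in the zero state and read their input in this way.*

*Proof.* The upper bounds are unchanged. For the lower bounds, the zero state has $|z|=8$, and the program treats this as an initial value with an empty queue. In the synchronous mode the first transition starts from $z=-8$, and (5) still moves $z$ to $v'$.

The register machine fills its queue by read steps, remembering the parity of the number $j$ of letters read so far. In a read step, the program first copies the parity line into an entry of $r$. If this equals the parity of $j$, the run ends in an instruction whose filter flag is $\mathrm{ack}_{j\bmod2}$. Otherwise the program copies the other two lines and completes the step.

Each copy is made by one data neuron of an assignment cell. So Lemmas 6.1 and 7.1 hold with the same proofs, a run using the value that a line had when it was copied. By induction on rounds, the lines show position $j$ or $j+1$. Once they show $j+1$, they cannot change in that round, since the other acknowledgment is unreachable. Hence each letter enters the queue exactly once, at the cost of one extra successful round. ∎

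We leave three questions open. First, the degree of our polynomial slowdown is large and depends on the fault rates. Can it be made independent of them? Second, we have treated forgetting neurons. If connections break instead, how many reliable connections are needed? Third, the two modes use different networks. Does one reliable neuron suffice when a random subset of the neurons updates at each step?

## References

[Adl78] L. Adleman. Two theorems on random polynomial time. In *Proc. 19th FOCS*, pages 75–83, 1978.

[CDL01] A. Chiu, G. Davida, and B. Litow. Division in logspace-uniform NC¹. *RAIRO Theor. Inform. Appl.*, 35:259–275, 2001.

[CF91] J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. *Int. J. Found. Comput. Sci.*, 2:67–76, 1991.

[CS23] J. Cabessa and Y. Strozecki. Refined Kolmogorov complexity of analog, evolving and stochastic recurrent neural networks. arXiv:2309.17032, 2023.

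[G+26] D. E. Gökmen, M. Fruchart, D. Zendrikov, G. Indiveri, G. Biroli, and V. Vitelli. Inertial asynchronous computation. arXiv:2607.21965, 2026.

[HAB02] W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.*, 65:695–716, 2002.

[MO98] W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 10:1071–1095, 1998.

[MS99] W. Maass and E. D. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 11:771–782, 1999.

[Neh04] C. L. Nehaniv. Asynchronous automata networks can emulate any synchronous automata network. *Int. J. Algebra Comput.*, 14:719–739, 2004.

[Orp97] P. Orponen. Computing with truly asynchronous threshold logic networks. *Theoret. Comput. Sci.*, 174:123–136, 1997.

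[S+26] H. T. Siegelmann et al. Turing universal neural networks do not require global clocks. 2026. (Cited from memory; no result of it is used here.)

[ScS83] R. D. Schlichting and F. B. Schneider. Fail-stop processors: an approach to designing fault-tolerant computing systems. *ACM Trans. Comput. Syst.*, 1:222–238, 1983.

[Sie] H. T. Siegelmann. On the computational power of faulty and asynchronous neural networks. Manuscript, Bar-Ilan University.

[Sie99] H. T. Siegelmann. Stochastic analog networks and computational complexity. *J. Complexity*, 15:451–475, 1999.

[Sim20] J. Šíma. Analog neuron hierarchy. *Neural Networks*, 128:199–215, 2020.

[SS95] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 50:132–150, 1995.

[vN51] J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12:36–38, 1951.

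[vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

[Z+22] A. Zlokapa, A. K. Tan, J. M. Martyn, I. R. Fiete, M. Tegmark, and I. L. Chuang. Fault-tolerant neural networks from biological error correction codes. arXiv:2202.12887, 2022.
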